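\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\Orth}{\mathrm O}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vb}[1]{\overline{V_\infty^{#1}}}

\title{Any-Dimensional Universality at a Fixed Polynomial Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal any-dimensional graph architectures have relied on tensors whose order grows with the accuracy, so that evaluating them on $n$ nodes costs $n^k$ with $k$ unbounded. We show that this growth can be avoided. We construct a deterministic architecture of fixed depth that is exactly invariant, continuous in the cut metric, and universal on the whole graphon space. Each of its models can be evaluated to $b$ bits in time $n^2b^{O(1)}$. The construction comes from a general principle: to approximate all continuous invariant and equivariant maps efficiently, it suffices to approximate the identity by efficient maps that are continuous into $L^2$. This principle also gives universality at a fixed polynomial cost for dense hypergraphs, and for sparse graphs on every compact subset of the cut-norm orbit space. Finally, we show that non-analytic layers are essential. Under the Exponential Time Hypothesis, analytic models that approximate an explicit Lipschitz graph parameter to accuracy $\eps$ require time $n^{\Omega(1/(\eps\log(1/\eps)))}$, however they are evaluated.
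\end{abstract}

\section{Introduction}

One graph neural network, with one set of weights, can be applied to graphs of every size. Its predictions are consistent across sizes when it extends to a continuous function on a space of limit objects~\cite{transfer}. Yao, Levin, and D\'iaz~\cite{source} used this viewpoint to define universality across dimensions. For dense graphs, they built a universal architecture that is continuous in the cut metric. It has depth $m$ and stores tensors with up to $m$ node indices, where $m$ grows with the desired accuracy, so a forward pass on $n$ nodes costs about $n^m$. They attribute its universality to these tensors and ask whether fixed width or depth could suffice. They also leave open the treatment of sparse graphs and of equivariant outputs. Behind these problems lies the following question.
\begin{center}
\fbox{\parbox{0.86\textwidth}{\centering\itshape Can an architecture be universal across dimensions and run in time $n^c$, with one exponent $c$ for all targets and all accuracies?}}
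\end{center}

There are reasons to expect a negative answer. Networks built from equivariant tensor layers of bounded order are limited by a fixed level of the Weisfeiler--Leman (WL) hierarchy. The usual ways around this limit give up a property that transferability requires. Sampling nodes or features loses exact invariance, and canonically ordering the nodes loses continuity. We add a further reason below: under a standard hypothesis, every efficient \emph{analytic} model is limited by WL, whatever its internal structure.

Nevertheless, the answer is positive. We first replace the input by a canonical approximation of bounded rank. Its factors form a point cloud in $\RR^d$, where $d$ does not depend on $n$, and this cloud is well defined up to $\Orth(d)$. All high-order computation then takes place in $\RR^d$, after the nodes have been pooled.

\paragraph{Main contributions.}
\begin{enumerate}[label={},leftmargin=*]
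\item (\textbf{\textit{A recipe}}) We reduce efficient universality, for invariant and equivariant maps on tensors of any order, to the construction of a single layer that we call a denoiser (Theorem~\ref{thm:main}). The reduction has a converse (Corollary~\ref{cor:iff}).
\item (\textbf{\textit{Instantiations}}) For dense graphs, we obtain universality at fixed depth in time nearly linear in the size of the adjacency matrix (Theorem~\ref{thm:dense}). With one semidefinite programming layer, we obtain it on every compact set in the cut metric, including sets of sparse graphs and their unbounded limits (Theorem~\ref{thm:sparse}). The recipe also covers dense hypergraphs. For sparse hypergraphs, a standard average-case conjecture rules out efficient universality (Section~\ref{sec:hyper}).
\item (\textbf{\textit{A barrier}}) Under the Exponential Time Hypothesis (ETH), an analytic model that runs in time $n^c$ is no more expressive than $O(c\log c)$-WL and has error $\Omega(1/(c\log c))$ on an explicit target (Theorem~\ref{thm:barrier}). In particular, no better algorithm can give the polynomial models of~\cite{source} a fixed exponent.
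\end{enumerate}

\paragraph{Outline.} After discussing related work, we fix the setting in Section~\ref{sec:prelim}. Section~\ref{sec:recipe} gives the recipe, Section~\ref{sec:inst} applies it, and Section~\ref{sec:barrier} treats analytic models. Section~\ref{sec:concl} lists limitations. The proofs are in the appendices.

\subsection{Related work}

\paragraph{Universality.} Invariant tensor networks are universal in a fixed dimension when their order is unrestricted~\cite{maron,keriven}. The closest results across dimensions are those of Herbst and Jegelka~\cite{herbst} for the $\delta_p$ metrics and of~\cite{source} for the cut metric. Both use unbounded order. Message-passing networks are universal for coarser pseudometrics that identify the graphs they cannot distinguish~\cite{fine,amran}. Cut-continuous parameters of dense graphs can be estimated from random subgraphs~\cite{lovasz}, and sampling underlies the framework of~\cite{sampling}. Such estimators are invariant only in distribution. Their expectations are polynomial models, to which Theorem~\ref{thm:barrier} applies.

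\paragraph{Spectral architectures.} Networks that respect the ambiguity of eigenbases were proposed in~\cite{lim} and made stable in~\cite{huang}. A broad class of efficient spectral invariant networks is bounded by a fixed level of WL~\cite{zhang}. Canonicalization goes beyond WL on graphs with simple spectrum~\cite{hordan}, but in general it conflicts with continuity~\cite{dym}. Our readout differs from the networks in~\cite{zhang} because it contracts arbitrarily high moments of the spectral embedding along their feature indices.

\paragraph{Regularity and complexity.} Several of our tools are adapted from earlier work. Spectral truncation was used as a symmetry-preserving regularity lemma in~\cite{szegedy,aut}, and soft thresholding of singular values is standard~\cite{svt}. Grothendieck's inequality underlies algorithmic regularity lemmas~\cite{alon,coja}. Our hypergraph denoiser combines the boosting argument of~\cite{ttv} with a hypergraph from~\cite{chps}. The barrier uses the principle that a linear combination of homomorphism counts is as hard as its hardest term~\cite{cdm}, together with a parity construction in the style of~\cite{cfi,atserias}.

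\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Write $L^2_r=L^2([0,1]^r)$, with $L^2_0=\RR$, and write $|\cdot|$ for Euclidean norms. We identify kernels in $L^2_2$ with integral operators, so that $\|\cdot\|_2$ is the Hilbert--Schmidt norm. The cut norm of $X\in L^2_r$ is
\[
\|X\|_\square=\sup_{S_1,\dots,S_r\subseteq[0,1]}\Big|\int_{S_1\times\dots\times S_r}X\Big|.
\]
For $r=2$, let $\|X\|_{\rm G}$ be the supremum of $\int X(t,t')\langle u(t),v(t')\rangle$ over maps $u,v$ into the unit ball of $\ell_2$. Let $\|X\|_{\infty\to1}$ be the same supremum over maps into $[-1,1]$. Grothendieck's inequality~\cite{alon} gives
\begin{equation}\label{eq:groth}
\|X\|_\square\le\|X\|_{\infty\to1}\le 4\|X\|_\square,\qquad \|X\|_\square\le\|X\|_{\rm G}\le 8\|X\|_\square .
\end{equation}

\paragraph{Any-dimensional learning.} We use the duplication sequences of~\cite{transfer,source}. Let $V_n^r$ be the space of arrays with $r$ indices in $[n]$, viewed as step functions in $L^2_r$. The group $G_\infty$ consists of the permutations of $n$ equal subintervals of $[0,1]$, for all $n$, and it acts on all coordinates at once. A norm on $L^2_r$ is \emph{admissible} if it is $G_\infty$-invariant and at most $\|\cdot\|_2$. Examples are the cut norm, $\|\cdot\|_{\rm G}$, the operator norm, and the $L^p$ norms with $p\le2$. The completion $\Vb r\supseteq L^2_r$ is the limit space.

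A closed invariant set $K\subseteq\Vb r$ is \emph{orbit-compact} if its image in the orbit space is compact. Equivalently, for every sequence $x_i\in K$ there are $g_i\in G_\infty$ such that $g_ix_i$ has a convergent subsequence.

\begin{definition}
Let $\cX\subseteq\Vb r$ be invariant and let $s\ge0$. A \textbf{model} is a continuous $G_\infty$-equivariant map $F\colon\cX\to L^2_s$.
\end{definition}

The cases $s=0,1,2$ correspond to graph-level, node-level, and edge-level predictions. The next lemma, proved in Appendix~\ref{app:prelim}, shows that a model is a compatible sequence of maps between finite arrays.

\begin{lemma}\label{lem:step}
Every model maps $\cX\cap V_n^r$ into $V_n^s$.
\end{lemma}

\paragraph{Cost.} We measure cost in bit operations, and we require high-precision evaluation.

\begin{definition}
A model $F$ \textbf{has exponent} $c$ if some deterministic algorithm does the following in time $n^cb^{O(1)}$. It receives $b\ge2+\log_2n$ and an array $x\in\cX\cap V_n^r$ whose entries are multiples of $2^{-b}$ of modulus at most $2^b$. It returns every entry of $F(x)$ to within $2^{-b}$. The implied constant may depend on $F$.
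\end{definition}

\section{How to make any-dimensional universality efficient?}\label{sec:recipe}

Fix $r\ge1$, an admissible norm $\|\cdot\|$, and an invariant domain $\cX\subseteq\Vb r$. Weak norms such as the cut norm make most nonlinear operations discontinuous. The following layer isolates this difficulty.

\begin{definition}
A \textbf{denoiser} is a family of models $D_\eps\colon\cX\to L^2_r$, indexed by rational $\eps>0$, such that $\|x-D_\eps(x)\|\le\eps$ for all $x\in\cX$. It has exponent $c$ if every $D_\eps$ does.
\end{definition}

Note that the error is measured in $\|\cdot\|$, while the output must vary continuously in the stronger norm $\|\cdot\|_2$.

\paragraph{A recipe.} Fix rational parameters $\eps,\eta,R>0$ and let $d=\lceil rR^2/\eta\rceil$.
\begin{enumerate}[label={},leftmargin=10pt]
\item \textbf{Step 1 (Denoise).} Let $X$ be the projection of $D_\eps(x)$ onto the ball of radius $R$ in $L^2_r$.

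\item \textbf{Step 2 (Compress).} Let $X_{(j)}\colon L^2_{r-1}\to L^2_1$ be the flattening of $X$ along its $j$th index, and set
\[
\Gamma=\sum_{j=1}^rX_{(j)}X_{(j)}^*,\qquad Q=\chi(\Gamma),\qquad \chi(\gamma)=\min\{1,(\gamma/\eta-1)_+\}.
\]
Since $\operatorname{tr}\Gamma\le rR^2$, the rank of $Q$ is at most $d$. Take any orthonormal $\phi_1,\dots,\phi_d$ whose span contains the range of $Q$. Define node features and a core tensor by
\[
z(t)=\big((Q\phi_i)(t)\big)_{i\le d}\in\RR^d,\qquad C_{i_1\dots i_r}=\langle X,Q\phi_{i_1}\otimes\dots\otimes Q\phi_{i_r}\rangle .
\]

\item \textbf{Step 3 (Pool and read out).} Let $y(t)=z(t)/\sqrt{1+|z(t)|^2}$ and $M_j=\int_0^1y(t)^{\otimes j}dt$. A \emph{diagram} is a function of $(t_1,\dots,t_s)$ obtained by taking a finite, possibly empty, tensor product of copies of
\[
C,\ M_1,\ M_2,\ \dots,\ y(t_1),\ \dots,\ y(t_s)
\]
and contracting all indices in pairs. The output is a rational linear combination of diagrams.
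\end{enumerate}

Let $\cF_s$ be the class of all maps obtained in this way. Its depth is fixed, counting the denoiser as one layer. The arrays $C$ and $M_j$ have no node indices, so their sizes do not depend on $n$. Our main result is proved in Appendix~\ref{app:recipe}.

\begin{theorem}[Universality from denoising]\label{thm:main}
Let $(D_\eps)$ be a denoiser on $\cX$ and let $s\ge0$.
\begin{enumerate}[label=(\roman*)]
\item Every $F\in\cF_s$ is a model. It does not depend on the choice of $\phi_1,\dots,\phi_d$, and it is a Lipschitz function of $D_\eps(x)$ in $L^2$.
\item Let $K\subseteq\cX$ be orbit-compact, let $\|\cdot\|'$ be an admissible norm of order $s$, and let $\Phi\colon K\to(\Vb s,\|\cdot\|')$ be continuous and equivariant. Then
\[
\inf_{F\in\cF_s}\ \sup_{x\in K}\|\Phi(x)-F(x)\|'=0.
\]
\item If the denoiser has exponent $c$, then every $F\in\cF_s$ has exponent $\max\{c,r+1,s\}$.
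\end{enumerate}
\end{theorem}

The identity is itself a continuous equivariant map, and models that approximate it form a denoiser. This gives the following characterization.

\begin{corollary}\label{cor:iff}
For an orbit-compact set $K$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $K$ has a denoiser of finite exponent.
\item For every $s$ there is a $c$ such that the models on $K$ of exponent $c$ uniformly approximate every continuous equivariant map $K\to\Vb s$, for every admissible output norm.
\end{enumerate}
\end{corollary}

The usual WL bounds do not apply to $\cF_s$, because the features $z$ are equivariant only up to an orthogonal change of coordinates. Nor does the theorem yield a fast isomorphism test, since the accuracy is fixed before $n$ grows.

\section{Instantiations of the recipe}\label{sec:inst}

Throughout this section, inputs carry the cut norm. Only Step 1 remains to be specified. The proofs are in Appendix~\ref{app:inst}.

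\subsection{Dense graph functions}

\paragraph{Compact sets.} Let $\cW_0$ be the set of symmetric kernels with values in $[0,1]$. It is orbit-compact~\cite{lovasz}, and its orbit space is the graphon space.

\paragraph{Denoiser.} We soft-threshold the eigenvalues:
\begin{equation}\label{eq:soft}
D_\eps(W)=\theta_\eps(W),\qquad\theta_\eps(\lambda)=\operatorname{sign}(\lambda)(|\lambda|-\eps)_+ .
\end{equation}

\begin{theorem}[Universality in nearly linear time]\label{thm:dense}
The maps~\eqref{eq:soft} form a denoiser on $\cW_0$, and
\[
\|D_\eps(W)-D_\eps(W')\|_2\le2\sqrt{\|W-W'\|_\square/\eps}.
\]
Hence $\cF_0$ is dense in the continuous functions on the graphon space, and $\cF_s$ uniformly approximates every continuous equivariant map $\cW_0\to\Vb s$. For $s\le2$, every model in $\cF_s$ has exponent $2$. A $1$-Lipschitz target can be approximated to within $3\eps$ by a model that uses at most $\eps^{-2}$ eigenvectors.
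\end{theorem}

Thus fixed depth suffices once spectral layers are allowed, and no hidden array needs more than two node indices. With the layers of~\cite{source} alone it does not suffice; see Section~\ref{sec:barrier}.

\subsection{Sparse graph functions}

\paragraph{Compact sets.} We now take $\cX$ to be the entire limit space $\Vb2$. Its orbit-compact subsets include the $L^p$ balls of graphons for $p>1$. They also arise from any convergent sequence of sparse graphs normalized by edge density, together with its limit. Graphs sampled from an integrable graphon give such a sequence even if the average degree diverges arbitrarily slowly~\cite{bccz}.

Homomorphism densities and eigenvalues are both discontinuous here. For example, the kernel $a^{-1}\mathbf 1_{[0,a]^2}$ has cut norm $a$, while its triangle density and top eigenvalue equal $1$. So neither the models of~\cite{source} nor~\eqref{eq:soft} can be used.

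\paragraph{Denoiser.} We take the smallest kernel that is close to the input in the Grothendieck norm:
\begin{equation}\label{eq:sdp}
D_\eps(x)=\operatorname{argmin}\big\{\|X\|_2: X\in L^2_2,\ \|x-X\|_{\rm G}\le\eps\big\}.
\end{equation}
On a finite graph, this is a semidefinite program.

\begin{theorem}[Universality on every compact set]\label{thm:sparse}
The maps~\eqref{eq:sdp} form a denoiser on $\Vb2$ whose exponent is an absolute constant. Hence, for $s\le2$, all models in $\cF_s$ have a common exponent and are cut-continuous on the whole limit space. They uniformly approximate every continuous equivariant map on every orbit-compact set.
\end{theorem}

\subsection{Hypergraph functions}\label{sec:hyper}

\paragraph{Compact sets.} Let $r\ge2$ and let $\cX$ consist of all measurable maps $[0,1]^r\to[0,1]$. This set is closed by weak compactness, and it is totally bounded modulo $G_\infty$ by weak regularity~\cite{fk}. So it is orbit-compact.

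\paragraph{Denoiser.} Consider the hypergraph of~\cite{chps} with one edge for each $\omega\in\{0,1\}^r$. The $j$th vertex of the edge $\omega$ is $(j,\omega_{-j})$, where $\omega_{-j}$ omits the $j$th coordinate. Give each vertex a variable in $[0,1]$, and let $t_\omega$ be the $r$-tuple of variables on $\omega$. Define
\[
q(\Delta)(t_0)=\int\prod_{\omega\ne0}\Delta(t_\omega),
\]
where the integral is over all variables outside the edge $0$. For $J=\lceil\eps^{-2^r}\rceil$, set
\begin{equation}\label{eq:boost}
Y_0=0,\qquad Y_{j+1}=\operatorname{clip}_{[0,1]}\big(Y_j+J^{-1}q(x-Y_j)\big),\qquad D_\eps(x)=J^{-2}\sum_{j<J^2}Y_j .
\end{equation}

\begin{theorem}[Universality for dense hypergraphs]\label{thm:hyper}
The maps~\eqref{eq:boost} form a denoiser on $\cX$ of exponent $r2^{r-1}$. Hence $\cF_s$ is universal on $\cX$, and its models have exponent $\max\{r2^{r-1},s\}$.
\end{theorem}

For $r=3$, boundedness cannot be dropped. In \emph{noisy 3-XOR}, one observes $\lceil n\log n\rceil$ independent uniform triples $(i,j,k)\in[n]^3$ with labels in $\{\pm1\}$. In the null case the labels are uniform. In the planted case they equal $\sigma_i\sigma_j\sigma_k$, flipped independently with probability $1/4$, for a hidden uniform $\sigma\in\{\pm1\}^n$. It is conjectured that no polynomial-time algorithm tells the two cases apart with probability tending to one; see~\cite{alekhnovich,barak}.

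\begin{proposition}[An obstruction for sparse hypergraphs]\label{prop:xor}
Under this conjecture, there is a nonzero $T\in V_2^3$ such that every invariant model $f\colon\Vb3\to\RR$ of finite exponent satisfies $f(T)=f(0)$.
\end{proposition}

\section{Can analytic models be efficient and universal?}\label{sec:barrier}

Our construction sets small eigenvalues exactly to zero. We now show that some non-analytic operation is unavoidable.

\begin{definition}
An invariant model $f\colon\cW_0\to\RR$ is \textbf{analytic} if there are $\rho,M>0$ such that, for every $n$, its restriction to $n\times n$ matrices extends holomorphically, with modulus at most $M$, to the complex symmetric matrices whose entries are within $\rho$ of $[0,1]$.
\end{definition}

This class contains all linear combinations of simple homomorphism densities, and therefore all the graph models of~\cite{source}. It is closed under composition with real-analytic readouts. Our target is
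\[
\Lambda(W)=\tfrac14\|W-\tfrac12\|_{\infty\to1},
\]
which is $1$-Lipschitz in the cut metric by~\eqref{eq:groth}. Recall that ETH asserts that, for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$.

\begin{theorem}[Analytic barrier]\label{thm:barrier}
Assume ETH. There is a constant $\kappa$ such that every analytic model $f$ of exponent $c\ge2$ satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item It takes equal values on graphs that $\lceil\kappa c\log c\rceil$-WL does not distinguish.
\item Its error satisfies $\sup_{W\in\cW_0}|f(W)-\Lambda(W)|\ge1/(\kappa c\log c)$.
\end{enumerate}
\end{theorem}

No symmetry is assumed of the algorithm that evaluates $f$. The argument rests on compatibility across dimensions, which forces the Taylor expansion of $f$ to involve the same motifs in every dimension. A motif that helps to separate two small graphs must then be counted in arbitrarily large ones. The proof is in Appendix~\ref{app:barrier}. Lemma~\ref{lem:parity} there also shows, without ETH, that the depth-$m$ models of~\cite{source} have error $\Omega(1/m)$ on $\Lambda$ at any width, since they involve only motifs with at most $m$ vertices.

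\section{Conclusions and future work}\label{sec:concl}

Exact symmetry, continuity across dimensions, and universality can be achieved together at a fixed polynomial cost, for both dense and sparse graphs. Several limitations remain. Our bounds concern the dependence on $n$; the width grows with the accuracy, and we do not bound the number of diagrams. The two complexity barriers are conditional. The sparse denoiser is a generic convex program, and it would be useful to find one whose cost is nearly linear in the number of edges. Finally, we treat only sparse limits described by the cut norm on $[0,1]^2$, which leaves graphexes open.

\begin{thebibliography}{99}\small
\bibitem{alekhnovich} M. Alekhnovich. More on average case vs approximation complexity. FOCS, 2003.
\bibitem{alon} N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 2006.
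\bibitem{amran} O. Amran, T. Gilat, and R. Levie. A graphop analysis of graph neural networks on sparse graphs: generalization and universal approximation. arXiv:2602.08785, 2026.
\bibitem{atserias} A. Atserias and A. Dawar. Definable inapproximability: new challenges for Duplicator. \emph{J. Logic Comput.}, 2019.
\bibitem{barak} B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.
\bibitem{fine} J. B\"oker, R. Levie, N. Huang, S. Villar, and C. Morris. Fine-grained expressivity of graph neural networks. NeurIPS, 2023.
\bibitem{bccz} C. Borgs, J. Chayes, H. Cohn, and Y. Zhao. An $L^p$ theory of sparse graph convergence I. \emph{Trans. Amer. Math. Soc.}, 2019.
\bibitem{svt} J.-F. Cai, E. Cand\`es, and Z. Shen. A singular value thresholding algorithm for matrix completion. \emph{SIAM J. Optim.}, 2010.
\bibitem{cfi} J.-Y. Cai, M. F\"urer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 1992.
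\bibitem{ccmm} V. Cohen-Addad, \'E. Colin de Verdi\`ere, D. Marx, and A. de Mesmay. Almost tight lower bounds for hard cutting problems in embedded graphs. \emph{J. ACM}, 2021.
\bibitem{coja} A. Coja-Oghlan, C. Cooper, and A. Frieze. An efficient sparse regularity concept. \emph{SIAM J. Discrete Math.}, 2010.
\bibitem{chps} D. Conlon, H. H\`an, Y. Person, and M. Schacht. Weak quasi-randomness for uniform hypergraphs. \emph{Random Structures Algorithms}, 2012.
\bibitem{cdm} R. Curticapean, H. Dell, and D. Marx. Homomorphisms are a good basis for counting small subgraphs. STOC, 2017.
\bibitem{dvorak} Z. Dvo\v r\'ak. On recognizing graphs by numbers of homomorphisms. \emph{J. Graph Theory}, 2010.
\bibitem{dym} N. Dym, H. Lawrence, and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.
\bibitem{fk} A. Frieze and R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.
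\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{halmos} P. Halmos. \emph{Lectures on Ergodic Theory}. Mathematical Society of Japan, 1956.
\bibitem{herbst} D. Herbst and S. Jegelka. Higher-order graphon neural networks: approximation and cut distance. ICLR, 2025.
\bibitem{hordan} S. Hordan, N. Dym, and T. Seppelt. Weisfeiler-Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446, 2026.
\bibitem{huang} Y. Huang et al. On the stability of expressive positional encodings for graphs. ICLR, 2024.
\bibitem{keriven} N. Keriven and G. Peyr\'e. Universal invariant and equivariant graph neural networks. NeurIPS, 2019.
\bibitem{sampling} E. Levin and V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680, 2026.
\bibitem{transfer} E. Levin, Y. Ma, M. D\'iaz, and S. Villar. On transferring transferability: towards a theory for size generalization. NeurIPS, 2025.
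\bibitem{liberty} E. Liberty. Simple and deterministic matrix sketching. KDD, 2013.
\bibitem{lim} D. Lim et al. Sign and basis invariant networks for spectral graph representation learning. ICLR, 2023.
\bibitem{lovasz} L. Lov\'asz. \emph{Large Networks and Graph Limits}. AMS, 2012.
\bibitem{aut} L. Lov\'asz and B. Szegedy. The automorphism group of a graphon. \emph{J. Algebra}, 2015.
\bibitem{maron} H. Maron, E. Fetaya, N. Segol, and Y. Lipman. On the universality of invariant networks. ICML, 2019.
\bibitem{marx} D. Marx. Can you beat treewidth? \emph{Theory Comput.}, 2010.
\bibitem{szegedy} B. Szegedy. Limits of kernel operators and the spectral regularity lemma. \emph{European J. Combin.}, 2011.
\bibitem{ttv} L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.
\bibitem{weyl} H. Weyl. \emph{The Classical Groups}. Princeton University Press, 1939.
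\bibitem{source} S. Yao, E. Levin, and M. D\'iaz. Any-dimensional invariant universality. arXiv:2605.23156, 2026.
\bibitem{zhang} B. Zhang, L. Zhao, and H. Maron. On the expressive power of spectral invariant graph neural networks. ICML, 2024.
\end{thebibliography}

\appendix

\section{Missing details from Section~\ref{sec:prelim}}\label{app:prelim}

By the weak approximation theorem~\cite{halmos}, every measure-preserving bijection of $[0,1]$ is a limit of elements of $G_\infty$ in the strong operator topology of each $L^2_r$. Therefore a continuous $G_\infty$-equivariant map $L^2_r\to L^2_s$ commutes with all measure-preserving bijections.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
If $x\in V_n^r$, then $F(x)$ is fixed by every element of $G_\infty$ that preserves each of the $n$ intervals. By approximation within each interval, $F(x)$ is also fixed by a bijection $\tau$ that is mixing on each interval. The map $\tau\times\dots\times\tau$ is ergodic on each of the $n^s$ boxes, so $F(x)$ is constant on each box.
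\end{proof}

We record two tools. The first produces continuous equivariant maps from convex constraints.

\begin{lemma}\label{lem:min}
Let $Z$ be a metric space. Let $\psi\colon Z\times L^2_s\to\RR$ be convex and continuous in its second argument, and Lipschitz in its first argument with a uniform constant. Suppose that $\inf_Y\psi(p,Y)<0$ for every $p\in Z$. Then the unique point $Y(p)$ of least norm in $\{Y:\psi(p,Y)\le0\}$ depends continuously on $p$.
\end{lemma}

\begin{proof}
The feasible set is nonempty, closed, and convex, so $Y(p)$ exists and is unique. Let $p_i\to p$ and choose $Y^\circ$ with $\psi(p,Y^\circ)<0$. For suitable $a_i\to0$, the point $(1-a_i)Y(p)+a_iY^\circ$ is feasible for $p_i$ when $i$ is large. Hence $\limsup\|Y(p_i)\|_2\le\|Y(p)\|_2$. Since $\psi(p,\cdot)$ is weakly lower semicontinuous, every weak limit point of $Y(p_i)$ is feasible for $p$. Its norm is at most $\|Y(p)\|_2$, so it equals $Y(p)$. Weak convergence and the bound on the norms give strong convergence.
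\end{proof}

For the second tool, let $A,B$ be self-adjoint Hilbert--Schmidt operators with orthonormal eigenbases $(u_i),(v_j)$ and eigenvalues $(\alpha_i),(\beta_j)$. For a Lipschitz function $\theta$ with $\theta(0)=0$,
\begin{equation}\label{eq:calc}
\langle u_i,(\theta(A)-\theta(B))v_j\rangle=(\theta(\alpha_i)-\theta(\beta_j))\langle u_i,v_j\rangle .
\end{equation}
Summing squares gives $\|\theta(A)-\theta(B)\|_2\le\operatorname{Lip}(\theta)\|A-B\|_2$.

\section{Missing proofs from Section~\ref{sec:recipe}}\label{app:recipe}

We call $(C,z)$ the \emph{code} of $X$. Let $\cP_s$ be the real span of the diagrams, viewed as maps on the ball of radius $R$ in $L^2_r$. Then $\cP_0$ is an algebra containing the constants, and $\cP_0\cP_s\subseteq\cP_s$. By the first fundamental theorem for $\Orth(d)$~\cite{weyl}, every $\Orth(d)$-invariant polynomial in finitely many of $C,M_j,y(t_i)$ is a linear combination of diagrams.

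\subsection{Proof of Theorem~\ref{thm:main}(i)}

The code lists the coordinates of $Q^{\otimes r}X$ and of the rows $Q(t,\cdot)$ in the system $\phi_1,\dots,\phi_d$. Another choice of this system changes the code by an element of $\Orth(d)$. Enlarging the system pads the code with zeros. Neither operation changes a diagram.

For $g\in G_\infty$, use the system $g\phi_1,\dots,g\phi_d$ for $gX$. The resulting code is $(C,gz)$, so diagrams are equivariant.

The map $X\mapsto\Gamma$ is Lipschitz on the ball. By~\eqref{eq:calc}, so is $X\mapsto Q$, and hence so is $X\mapsto Q^{\otimes r}X$. Given $X$ and $X'$, express both codes in one orthonormal system of $2d$ functions. Then $|C-C'|$ and $\|z-z'\|_2=\|Q-Q'\|_2$ are $O(\|X-X'\|_2)$. The map $z\mapsto y$ is Lipschitz, and $|y|\le1$ and $|C|\le R$. Thus every diagram is Lipschitz from the ball to $L^2_s$. Finally, the projection in Step 1 is $1$-Lipschitz and equivariant. \qed

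\subsection{Proof of Theorem~\ref{thm:main}(ii)}

The code determines the tensor
\[
\widehat X(t_1,\dots,t_r)=\langle C,z(t_1)\otimes\dots\otimes z(t_r)\rangle,\qquad\text{that is,}\qquad\widehat X=(Q^2)^{\otimes r}X .
\]
We use three lemmas. The first extends the target approximately, so that it can be evaluated at $\widehat X$. The second shows that $\widehat X$ is close to $X$. The third shows that diagrams approximate every continuous equivariant function of $\widehat X$.

\begin{lemma}\label{lem:extend}
For every $\delta>0$ there are $L>0$ and a continuous equivariant map $\Psi\colon L^2_r\to L^2_s$ such that
\[
\|\Psi(X)-\Phi(x)\|'\le2\delta+2L\|X-x\|\qquad\text{for all }X\in L^2_r,\ x\in K.
\]
If $\Phi$ is $1$-Lipschitz, one can take $L=1$.
\end{lemma}

\begin{proof}
The group acts by isometries and $K$ is orbit-compact, so $\Phi$ is bounded and uniformly continuous. Hence there is an $L$ with $\|\Phi(x)-\Phi(x')\|'\le\delta+L\|x-x'\|$ on $K$. Define
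\[
\psi(X,Y)=\sup_{x\in K}\big(\|Y-\Phi(x)\|'-2L\|X-x\|\big)-2\delta .
\]
This function is finite, convex and $1$-Lipschitz in $Y$, and $2L$-Lipschitz in $X$. It satisfies $\psi(gX,gY)=\psi(X,Y)$.

Given $X$, choose $x_0\in K$ whose distance to $X$ is within $\delta/(2L)$ of the infimum. For every $x\in K$ we have $\|x_0-x\|\le2\|X-x\|+\delta/(2L)$, and so
\[
\|\Phi(x_0)-\Phi(x)\|'\le\tfrac32\delta+2L\|X-x\| .
\]
Thus $\psi(X,Y)<0$ for any $Y\in L^2_s$ with $\|Y-\Phi(x_0)\|'<\delta/2$. Let $\Psi(X)$ be the least-norm solution of $\psi(X,Y)\le0$. It is continuous by Lemma~\ref{lem:min} and equivariant by uniqueness.
\end{proof}

For fixed $\eps$, put $\cK=D_\eps(K)$. This set is compact in the pseudometric $\inf_g\|gX-X'\|_2$, because $D_\eps$ is continuous and equivariant. Choose $R\ge\sup_{X\in\cK}\|X\|_2$, so that the projection in Step 1 has no effect on $\cK$.

\begin{lemma}\label{lem:trunc}
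As $\eta\downarrow0$, we have $\sup_{X\in\cK}\|X-\widehat X\|_2\to0$.
\end{lemma}

\begin{proof}
Expand $X$ in tensor products of eigenvectors of $\Gamma$. Only positive eigenvalues $\gamma_i$ occur, since each $X_{(j)}^*$ vanishes on $\ker\Gamma$. Passing to $\widehat X$ multiplies the coefficient with index $(i_1,\dots,i_r)$ by $\prod_j\chi(\gamma_{i_j})^2$, which increases to $1$ as $\eta\downarrow0$. So the continuous invariant functions $X\mapsto\|X-\widehat X\|_2$ decrease to zero, and Dini's theorem applies.
\end{proof}

\begin{lemma}\label{lem:readout}
Fix $\eta$, and let $\Psi\colon L^2_r\to L^2_s$ be continuous and equivariant. For $P\in\cP_s$, write $e_P(X)=\|\Psi(\widehat X)-P(X)\|_2$. Then $\inf_{P\in\cP_s}\sup_{X\in\cK}e_P(X)=0$.
\end{lemma}

\begin{proof}
The formulas for $\widehat X$ and $P(X)$ make sense for any pair $(C,z)$ with $z\in L^2([0,1];\RR^d)$. As a function of this pair, $e_P$ is continuous and invariant under $G_\infty$ and $\Orth(d)$. Two maps $z$ with the same law lie in the same $G_\infty$-orbit closure~\cite{transfer}. So $e_P$ depends only on the $\Orth(d)$-orbit of $(C,\mu)$, where $\mu$ is the law of $z$. Note also that the moments $M_j$ determine $\mu$, because $z\mapsto y$ is a homeomorphism onto the open unit ball.

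\paragraph{Separation.} Suppose all elements of $\cP_0$ agree on $X$ and $X'$. Invariant polynomials separate the orbits of a compact group. So for each $m$, some $O\in\Orth(d)$ maps $(C,M_1,\dots,M_m)$ to $(C',M_1',\dots,M_m')$. By compactness, one $O$ works for all $m$. It maps $(C,\mu)$ to $(C',\mu')$, and hence $e_P(X)=e_P(X')$ for every $P\in\cP_s$.

\paragraph{Approximation at one input.} We claim that $\inf_Pe_P(X)=0$ for each $X$. Since only $(C,\mu)$ matters, we may identify $[0,1]$ with the atomless probability space $(\RR^d\times[0,1],\mu\otimes\mathrm{Leb})$ and take $z(u,a)=u$. Every measure-preserving bijection that fixes $\widehat X$ also fixes $\Psi(\widehat X)$.

Apply this first to $(u,a)\mapsto(u,\tau a)$ with $\tau$ mixing. It follows that $\Psi(\widehat X)=h(z(t_1),\dots,z(t_s))$ for some $h\in L^2(\mu^{\otimes s})$. Next, let $H\subseteq\Orth(d)$ be the stabilizer of $(C,\mu)$. The maps $(u,a)\mapsto(Ou,a)$ with $O\in H$ show that $h$ is $H$-invariant.

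Polynomials in $y(t_1),\dots,y(t_s)$ are dense in $L^2(\mu^{\otimes s})$. After averaging over $H$, we can approximate $h$ by an $H$-invariant polynomial $p$ in these variables. Decreasing chains of closed subgroups of $\Orth(d)$ stabilize, so $H$ is the stabilizer of $w=(C,M_1,\dots,M_m)$ for some $m$. The rule
\[
(Ow,Oy_1,\dots,Oy_s)\longmapsto p(y_1,\dots,y_s),\qquad O\in\Orth(d),\ |y_i|\le1,
\]
therefore defines a continuous invariant function on a compact invariant set. By the Weierstrass theorem and averaging over $\Orth(d)$, it is a uniform limit of invariant polynomials. These belong to $\cP_s$, which proves the claim.

\paragraph{Gluing.} Fix $\delta>0$. By the claim and compactness, there are $P_1,\dots,P_N\in\cP_s$ with $\min_ie_{P_i}<\delta$ on $\cK$. Set
\[
a_i=\frac{(\delta-e_{P_i})_+}{\sum_j(\delta-e_{P_j})_+}.
\]
Then $\sum_ia_i(X)P_i(X)$ is within $\delta$ of $\Psi(\widehat X)$ on $\cK$. Each $a_i$ is continuous and invariant, and by the separation step it is constant on the classes of points that $\cP_0$ does not separate. The Stone--Weierstrass theorem, applied to the compact space of these classes, shows that $a_i$ is a uniform limit of elements of $\cP_0$. Since the $P_i$ are bounded and $\cP_0\cP_s\subseteq\cP_s$, the lemma follows.
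\end{proof}

To prove the theorem, fix $\delta>0$ and take $L$ and $\Psi$ from Lemma~\ref{lem:extend}. For any $\eps$, Lemma~\ref{lem:trunc} gives an $\eta$ with $\|X-\widehat X\|_2\le\delta/L$ on $\cK$. Lemma~\ref{lem:readout} gives a $P$ with $\sup_{\cK}e_P<\delta$, and we may take its coefficients to be rational. For $x\in K$ and $X=D_\eps(x)$,
\begin{equation}\label{eq:error}
\|\Phi(x)-P(X)\|'\le\delta+2\delta+2L\|x-\widehat X\|\le5\delta+2L\eps .
\end{equation}
Choosing $\eps\le\delta/L$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}(iii)}

A step kernel with matrix $A$ acts on step functions as $A/n$, and the Frobenius norm of $A/n$ is the $L^2$ norm of the kernel. The following block Krylov estimate requires no spectral gap.

\begin{lemma}\label{lem:krylov}
Fix $\eps>0$ and a continuous piecewise linear function $\theta$, with finitely many pieces and rational data, that vanishes on $[-\eps,\eps]$. Let $A$ be a symmetric $n\times n$ matrix with $\|A\|_F=O(1)$, given to $O(b)$ bits. In time $n^2b^{O(1)}$ one can compute an eigendecomposition of rank $O(1)$ that represents $\theta(A)$ to within $2^{-b}$ in Frobenius norm.
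\end{lemma}

\begin{proof}
The Frequent Directions algorithm~\cite{liberty} deterministically finds $B\in\RR^{\ell\times n}$ with $\|A^2-B^\top B\|_{\rm op}\le2\|A\|_F^2/\ell$. It makes at most $n$ updates, each through a singular value decomposition of an $\ell\times n$ matrix. Rounding errors in $B^\top B$ add up over the updates, so $O(b)$ bits of precision suffice. With $\ell=O(1)$ we obtain $\|A^2-B^\top B\|_{\rm op}\le\eps^2/4$. If $P_0$ projects onto the row space $U_0$ of $B$, then $\|A(I-P_0)\|_{\rm op}\le\eps/2$.

Let $U_m=U_0+AU_0+\dots+A^mU_0$, and let $P$ project onto $U_m$. Consider a unit eigenvector $u$ whose eigenvalue satisfies $|\lambda|>\eps$, and put $N=\lambda^{-1}A(I-P_0)$. Then $u=\lambda^{-1}AP_0u+Nu$, and iteration gives
\[
u=\sum_{j<m}N^j\lambda^{-1}AP_0u+N^mu .
\]
The sum lies in $U_m$, and $|N^mu|\le2^{-m}$.

Let $E$ be the span of these eigenvectors, so $\dim E=O(1)$. Let $P'$ project onto $E\oplus(U_m\cap E^\perp)$. Since $U_m=PE\oplus(U_m\cap E^\perp)$, we have $\|P-P'\|_{\rm op}=O(2^{-m})$. The matrix $P'AP'$ agrees with $A$ on $E$ and has norm at most $\eps$ on $E^\perp$. Hence $\theta(P'AP')=\theta(A)$, and~\eqref{eq:calc} gives
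\[
\|\theta(PAP)-\theta(A)\|_F=O(2^{-m}).
\]

Take $m=O(b)$. An orthogonal basis of $U_m$, and the compression of $A$ to it, can be found in rational arithmetic in time $n^2b^{O(1)}$. It remains to diagonalize a matrix of size $O(b)$ with backward error $2^{-O(b)}$, which takes time $b^{O(1)}$. By~\eqref{eq:calc}, a small backward error suffices. Only $O(1)$ eigenvalues exceed $\eps$ in modulus.
\end{proof}

To evaluate a model, compute $X$ to $O(b)$ bits in time $(n^c+n^r)b^{O(1)}$ and form $\Gamma$ in time $n^{r+1}b^{O(1)}$. Lemma~\ref{lem:krylov}, with $\theta=\chi$, gives $Q$ and $z$. The core, the moments, and the output then take $O(n^r)$, $O(n)$, and $O(n^s)$ arithmetic operations. All these steps are Lipschitz with constants independent of $n$, and entrywise errors exceed $L^2$ errors by at most a factor $n^{s/2}$. So $O(b)$ bits of working precision suffice. \qed

\section{Missing proofs from Section~\ref{sec:inst}}\label{app:inst}

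\subsection{Proof of Theorem~\ref{thm:dense}}

The map $D_\eps$ is equivariant, and $\|W-D_\eps(W)\|_\square\le\|W-D_\eps(W)\|_{\rm op}\le\eps$. Put $X=D_\eps(W)$ and $X'=D_\eps(W')$. Since $\theta_\eps$ is nondecreasing and $1$-Lipschitz,~\eqref{eq:calc} yields
\[
\|X-X'\|_2^2\le\langle X-X',W-W'\rangle .
\]
Write $W=\sum_i\lambda_iu_i\otimes u_i$. From $|\theta_\eps(\lambda)|\le\lambda^2/(4\eps)$ we get, for almost every $t$,
\[
\sum_i|\theta_\eps(\lambda_i)|\,u_i(t)^2\le\frac1{4\eps}\int W(t,t')^2dt'\le\frac1{4\eps}.
\]
So $X(t,t')$ is an inner product of two vector-valued maps with squared norms at most $1/(4\eps)$. By~\eqref{eq:groth}, $|\langle X,W-W'\rangle|\le2\|W-W'\|_\square/\eps$. The same holds for $X'$, which proves the continuity estimate. Universality follows from Theorem~\ref{thm:main}.

Since $\sum_i\lambda_i^2\le1$, the kernel $X$ has rank at most $\eps^{-2}$. Lemma~\ref{lem:krylov} computes it in factored form. Then $\Gamma=2X^2$ can be formed in time $n^2b^{O(1)}$, which removes the only cubic step in the proof of Theorem~\ref{thm:main}(iii). The last assertion is~\eqref{eq:error} with $L=1$ and $\delta=\eps/5$. \qed

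\subsection{Proof of Theorem~\ref{thm:sparse}}

By~\eqref{eq:groth}, $\|\cdot\|_{\rm G}$ extends to an equivalent norm on $\Vb2$. Apply Lemma~\ref{lem:min} to $\psi(x,X)=\|x-X\|_{\rm G}-\eps$. Strict feasibility holds because $L^2_2$ is dense in $\Vb2$. Thus $D_\eps$ is continuous into $L^2_2$, and it is equivariant by uniqueness. Also $\|x-D_\eps(x)\|_\square\le\eps$.

Let $x\in V_n^2$ and $X^*=D_\eps(x)$. By Lemma~\ref{lem:step}, $X^*\in V_n^2$. Since $X^*$ is the projection of the origin onto a convex set, every feasible $X$ satisfies
\begin{equation}\label{eq:strong}
\|X-X^*\|_2^2\le\|X\|_2^2-\|X^*\|_2^2 .
\end{equation}
Taking $X=x$ shows that $X^*$ minimizes $\|X\|_2^2$ over the convex body
\[
\{X\in V_n^2:\|x-X\|_{\rm G}\le\eps,\ \|x-X\|_2\le2^b+\eps\}.
\]
This body contains the $L^2$ ball of radius $\eps$ about $x$. On $V_n^2$, the norm $\|\cdot\|_{\rm G}$ is the value of a semidefinite program of size $2n$, so it can be computed to $b$ bits in time polynomial in $n$ and $b$~\cite{alon}. This gives a weak membership oracle for the body.

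A convex function can be minimized over a body with such an oracle, and with known inner and outer balls, in time polynomial in the dimension, the encoding length, and the number of bits of accuracy~\cite[Section~4.3]{gls}. By~\eqref{eq:strong}, an accuracy of $2^{-O(b)}$ in feasibility and objective value determines every entry of $X^*$ to within $2^{-b}$. The degree of the polynomial does not depend on $\eps$. Theorem~\ref{thm:main} gives the remaining assertions. \qed

\subsection{Proof of Theorem~\ref{thm:hyper}}

Let $|\Delta|\le1$, so that $|q(\Delta)|\le1$. Put $p(\Delta)=\langle q(\Delta),\Delta\rangle=\int\prod_\omega\Delta(t_\omega)$.

\paragraph{Accuracy.} Start from $\int\Delta(t_1,\dots,t_r)\prod_j\mathbf 1_{S_j}(t_j)$ and apply the Cauchy--Schwarz inequality $r$ times. At step $j$, keep the variables in position $j$, discard their indicator factors, and duplicate all other variables. At the end, the variables in position $j$ are indexed by $\omega_{-j}$ and the integral is $p(\Delta)$. Hence $\|\Delta\|_\square^{2^r}\le p(\Delta)$.

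Clipping does not increase the distance to $x$, so
\[
\|x-Y_{j+1}\|_2^2\le\|x-Y_j\|_2^2-2J^{-1}p(x-Y_j)+J^{-2}.
\]
Summing over $j<J^2$ shows that the average of $p(x-Y_j)$ is at most $1/J$. By convexity, $\|x-D_\eps(x)\|_\square\le J^{-1/2^r}\le\eps$.

\paragraph{Continuity.} Our hypergraph is linear, meaning that two edges share at most one vertex. Take two copies, delete the edge $0$ from each, and glue them along the vertices of that edge. The result is still linear, because every remaining edge contains at most one glued vertex. The inner product $\langle q(\Delta),q(\Delta')\rangle$ is the integral over this glued hypergraph, with $\Delta$ on one copy and $\Delta'$ on the other.

Fix all variables outside one edge. By linearity, the other factors form a product of one-variable functions bounded by $1$. So exchanging $\Delta$ and $\Delta'$ on that edge changes the integral by at most $2^r\|\Delta-\Delta'\|_\square$. Exchanging one edge at a time gives
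\[
\|q(\Delta)-q(\Delta')\|_2^2\le2\cdot4^r\|\Delta-\Delta'\|_\square .
\]
Clipping is $1$-Lipschitz in $L^2$. By induction, each $Y_j$ is a continuous equivariant map from $(\cX,\|\cdot\|_\square)$ to $L^2_r$.

\paragraph{Cost.} The hypergraph has $r2^{r-1}$ vertices, so one evaluation of $q$ takes $O(n^{r2^{r-1}})$ arithmetic operations. The number of iterations does not depend on $n$, so all numbers are rationals with $O(b)$ bits. Since $r2^{r-1}\ge r+1$, Theorem~\ref{thm:main} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:xor}}

Let $T=\frac12u^{\otimes3}$, where $u=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1]}$. Given $m=\lceil n\log n\rceil$ labeled triples, let $A_{ijk}$ be $n^3/m$ times the sum of the labels observed on $(i,j,k)$. The mean of $A$ is $0$ in the null case. In the planted case, its mean given $\sigma$ is $\frac12\sigma^{\otimes3}$.

The integral of $A$ over any of the $8^n$ products of index sets is an average of $m$ independent variables in $[-1,1]$. By Hoeffding's inequality and a union bound, $A$ is within $O(\sqrt{n/m})=o(1)$ of its mean in cut norm, with probability tending to one. The signs in $\sigma$ are asymptotically balanced, so the orbit of $\frac12\sigma^{\otimes3}$ converges in probability to that of $T$.

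These conclusions persist after rounding $A$ to $O(\log n)$ bits. By continuity, $f(A)$ converges in probability to $f(0)$ in the null case and to $f(T)$ in the planted case. If these values differed, evaluating $f$ would distinguish the cases in polynomial time. \qed

\section{Missing proofs from Section~\ref{sec:barrier}}\label{app:barrier}

In this appendix, a \emph{motif} $F$ is a multigraph, with loops allowed and without isolated vertices. Its treewidth is that of the underlying simple graph. For a symmetric $n\times n$ matrix $A$, let
\[
t(F,A)=n^{-|V(F)|}\sum_{\pi\colon V(F)\to[n]}\ \prod_{uv\in E(F)}A_{\pi(u)\pi(v)} .
\]
This quantity is unchanged by duplication.

A binary constraint satisfaction problem (CSP) on a graph $F$ specifies a relation on $[N]^2$ for each edge. It asks whether the vertices can be given values in $[N]$ that satisfy all the relations. We use Marx's theorem~\cite{marx} in the fixed-graph form stated in~\cite{ccmm}.

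\begin{theorem}[\cite{marx,ccmm}]\label{thm:marx}
Under ETH, there is an $\alpha>0$ such that, for every fixed graph $F$ of treewidth $k\ge2$, no algorithm decides binary CSPs on $F$ in time $O(N^{\alpha k/\log k})$.
\end{theorem}

\subsection{Taylor coefficients of efficient models}

\begin{lemma}\label{lem:taylor}
Assume ETH, and let $f$ be analytic of exponent $c\ge2$. Each homogeneous Taylor term of $f$ at the zero matrix is a linear combination of densities of motifs of treewidth $O(c\log c)$. The coefficients do not depend on $n$.
\end{lemma}

\begin{proof}
Write $f(aA)=\sum_DP_D(A)a^D$ for small $a$. For $A$ with entries in $[0,1]$, Cauchy's estimate gives $|P_D(A)|\le M\rho^{-D}$. By uniqueness of Taylor expansions, $P_D$ is invariant under permutations and duplication. The term $P_0$ is constant, so fix $D\ge1$.

For $n\ge2D$, the orbit sums of monomials of degree $D$ form a basis of the invariant forms of that degree. Up to scaling, they are the injective homomorphism counts of the motifs with $D$ edges. The densities $t(F,\cdot)$ are related to them by a triangular change of basis. So there is a unique expansion
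\[
P_D=\sum_{|E(F)|=D}c_F\,t(F,\cdot).
\]
Comparing sizes $n$ and $n'$ through size $nn'$ shows that $c_F$ does not depend on $n$. By duplication, the expansion also holds for $n<2D$.

Suppose $c_F\ne0$ and let $v=|V(F)|$. We use $f$ to decide CSPs on the simple graph underlying $F$.

\paragraph{Isolating the degree.} For $h=2^{-b}$ with $b$ large, Cauchy's estimate gives
\[
\frac1{D!\,h^D}\sum_{j=0}^D(-1)^{D-j}\binom Djf(jhA)=P_D(A)+O(h),
\]
uniformly in $n$ and $A$. Evaluating $f$ to $O(b)$ bits therefore computes $P_D(A)$ to within $O(2^{-b})$ in time $n^cb^{O(1)}$.

\paragraph{Isolating the number of vertices.} Padding $A$ with zeros to size $jn$ multiplies $t(F',A)$ by $j^{-|V(F')|}$. Take $j=1,\dots,2D$ and solve the resulting Vandermonde system, which does not depend on $A$. This computes, with the same bound on the time,
\[
P_{D,v}(A)=\sum_{|E(F')|=D,\ |V(F')|=v}c_{F'}\,t(F',A).
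\]

\paragraph{Isolating the motif.} Given a CSP, form a symmetric matrix $A(\xi)$ indexed by $V(F)\times[N]$, with one variable $\xi_e$ for each distinct edge or loop $e$ of $F$. For an edge $e$, the corresponding block is $\xi_e$ times the indicator matrix of its relation. For a loop $e$, it is $\xi_e$ times the identity. All other blocks vanish.

Let $m_e$ be the multiplicity of $e$, and consider the coefficient of $\prod_e\xi_e^{m_e}$ in $P_{D,v}(A(\xi))$. A contributing map $V(F')\to V(F)\times[N]$ projects onto all of $V(F)$, since $F$ has no isolated vertices. The projection is then a bijection, and it preserves edge multiplicities, so it is an isomorphism $F'\to F$. The coefficient thus equals
\[
c_F\,|\mathrm{Aut}(F)|\,(vN)^{-v}\cdot\#\{\text{solutions of the CSP}\}.
\]
It is a fixed linear combination of the values of $P_{D,v}(A(\xi))$ on a fixed dyadic grid with coordinates in $[0,1]$. Hence $b=O(\log N)$ bits suffice to decide whether it vanishes.

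This decides the CSP in time $O(N^{c+1})$. By Theorem~\ref{thm:marx}, the treewidth $k$ of $F$ satisfies $k\le1$ or $\alpha k/\log k<c+1$. So $k=O(c\log c)$.
\end{proof}

\subsection{A gap that bounded treewidth cannot see}

\begin{lemma}\label{lem:parity}
For every $k\ge1$ there are symmetric matrices $A,A'$ with entries in $[0,1]$ such that $t(F,A)=t(F,A')$ for all motifs $F$ of treewidth at most $k$, and $|\Lambda(A)-\Lambda(A')|=\Omega(1/k)$.
\end{lemma}

\begin{proof}
Choose $m=8N$ independent uniform $4$-subsets of $[N]$. We call them equations, and we call the elements of $[N]$ variables. With $u=\lfloor5j/2\rfloor$, the probability that some $j$ equations cover at most $u$ variables is at most
\[
\binom mj\binom Nu\Big(\frac uN\Big)^{4j}\le\big(C_0\sqrt{j/N}\big)^j,
\]
where $C_0$ is an absolute constant. For a small absolute $\gamma>0$, these bounds sum to less than one over $1\le j\le\gamma N$. Fix a system for which none of these events occurs. Counting incidences gives the following property.
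\begin{equation}\label{eq:expand}
\text{Among any $j\le\gamma N$ equations, at least $j$ variables occur exactly once.}
\end{equation}
We take $N=\lceil8(k+1)/\gamma\rceil$.

For $\beta\in\{\pm1\}^m$, define a symmetric matrix $S_\beta$ on $n=66N$ nodes. The nodes are the pairs $(i,\sigma)$ with $i\in[N]$ and $\sigma=\pm1$, and the pairs $(e,a)$ with $e$ an equation, $a\in\{\pm1\}^e$, and $\prod_{i\in e}a_i=\beta_e$. The entry between $(e,a)$ and $(i,\sigma)$ is $a_i\sigma$ if $i\in e$. All other entries vanish. Let $A_\beta=(1+S_\beta)/2$, entrywise.

\paragraph{The gap.} An assignment $\zeta\in\{\pm1\}^N$ violates $e$ if $\prod_{i\in e}\zeta_i\ne\beta_e$. The sum of $|\sum_{i\in e}a_i\zeta_i|$ over the eight nodes $(e,a)$ is $16$ if $e$ is violated and $8$ otherwise. Let $w(\beta)$ be the largest number of equations that one assignment violates. The two off-diagonal blocks of $S_\beta$ can be optimized separately, and by convexity the optimum is attained at an assignment. Therefore
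\[
n^2\|S_\beta\|_{\infty\to1}=4\max_\zeta\sum_{(e,a)}\Big|\sum_{i\in e}a_i\zeta_i\Big|=32\big(m+w(\beta)\big).
\]
For $\beta\equiv-1$ we have $w(\beta)=m$. For uniformly random $\beta'$, Hoeffding's inequality bounds the probability that $w(\beta')>3m/4$ by $2^Ne^{-m/8}<1$. Since $\Lambda(A_\beta)=\|S_\beta\|_{\infty\to1}/8$, some $\beta'$ satisfies
\[
\Lambda(A_\beta)-\Lambda(A_{\beta'})\ge m/n^2=\Omega(1/k).
\]

\paragraph{Equality of densities.} After expanding the product over edges, it suffices to show that $t(F,S_\beta)$ does not depend on $\beta$ when $F$ has treewidth at most $k$. Fix the variable or equation to which each vertex of $F$ is sent, and sum over the signs $\sigma$ and $a$. Suppose this sum is not zero for some $\beta$. Then every edge joins an equation to one of its variables, and we label the edge by that variable. Every variable vertex has even degree. At a vertex sent to an equation $e$, the degrees in the four labels are either all even or all odd, and the vertex contributes the factor $8$ or $8\beta_e$, respectively. Call the vertex \emph{odd} in the second case.

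For $U\subseteq V(F)$, let $O(U)$ be the set of equations that receive an odd number of odd vertices of $U$. The sum depends on $\beta$ only through $\prod_{e\in O(V(F))}\beta_e$, so it suffices to prove that $O(V(F))=\emptyset$. Summing the degrees in label $i$ over $U$ shows that $i$ occurs in an odd number of equations of $O(U)$ exactly when an odd number of edges with label $i$ leave $U$.

Take a nice tree decomposition of $F$ of width at most $k$, with empty root and leaf bags. For a node $p$ of the tree, let $U_p$ be the set of vertices that occur in the subtree at $p$ but not in the bag of $p$. Every edge leaving $U_p$ ends in that bag, so these edges carry at most $4(k+1)$ labels. By~\eqref{eq:expand},
\[
|O(U_p)|\le\gamma N\quad\Longrightarrow\quad|O(U_p)|\le4(k+1).
\]
At a leaf, $U_p$ is empty. Each step toward the root adds at most one vertex or merges two disjoint sets. Since $8(k+1)\le\gamma N$, induction gives $|O(U_p)|\le4(k+1)$ for all $p$. At the root, $U_p=V(F)$ and no edge leaves it. Then~\eqref{eq:expand} forces $O(V(F))=\emptyset$.
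\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier}}

Let $k=O(c\log c)$ be the bound from Lemma~\ref{lem:taylor}. Suppose that $A$ and $A'$ have entries in $[0,1]$ and equal densities for all motifs of treewidth at most $k$. Then $a\mapsto f(aA)$ and $a\mapsto f(aA')$ have the same Taylor series at $0$. Both are analytic along $[0,1]$, so $f(A)=f(A')$.

Simple graphs that $k$-WL does not distinguish have equal homomorphism counts from all simple graphs of treewidth at most $k$~\cite{dvorak}. On simple graphs, parallel edges in a motif have no effect and loops make its density vanish. This proves (i).

For (ii), take $A,A'$ from Lemma~\ref{lem:parity}. Since $f(A)=f(A')$, the error of $f$ on one of them is at least $|\Lambda(A)-\Lambda(A')|/2=\Omega(1/(c\log c))$. \qed

\end{document}
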